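\documentclass[a4paper,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Rc}{R_{\mathrm{conv}}}
\newcommand{\Rs}{R_{\mathrm{scan}}}

\title{Level--Rotation Trade-offs for Permutations and Noncommutative Prefix Scans in Arbitrary Homomorphic Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In packed homomorphic encryption, a rotation moves all slots together, and the masks that separate them consume multiplicative levels. We study this trade-off for arbitrary public layouts on $n=2^m$ slots. Our model is that of arithmetic circuits that are correct as polynomial identities. Every slotwise product, masks included, costs one level, and only rotation gates are counted.

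For $2\leq d\leq m$, every slot permutation can be applied with $d$ levels and $O(d\log d\cdot n^{1/(2d)})$ rotations, and almost every permutation requires $\Omega(d\cdot n^{1/(2d)})$. The worst-case cost is therefore $\Theta(n^{1/(2d)})$ for each fixed $d\geq2$. Collapsed Bene\v{s} networks need $2d-1$ levels to reach this exponent. The lower bound allows replication, cancellation, and nonlinear gates.

For black-box noncommutative prefix scans of depth $m+d$, with $d\geq1$ fixed, the worst-case cost is $n^{1/(2d+1)}$ rotations up to a factor $O_d(m^3)$. The lower bound holds for almost every layout, and the upper bound uses order $n$ slotwise gates. In contrast, the radix carry recurrence can be evaluated in every layout with depth $m+8$ and $O(m^3)$ gates in total.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Packed computation and the two costs of a layout.}
Schemes such as CKKS~\cite{CKKS17} encrypt a vector of slots and support slotwise arithmetic and cyclic rotations. To send different slots to different places, an evaluator multiplies by public masks and rotates the pieces separately. Each rotation requires a key switch, and each layer of masks uses a level of the modulus chain. Any permutation of $n$ slots can be applied with one level and $O(\sqrt n)$ rotations~\cite{HS18}, or with $O(\log n)$ of each~\cite{GHS12}. Halevi and Shoup formulated the problem of finding the cheapest shift network under a depth bound, and interpolated between the extremes by collapsing layers of a Bene\v{s} network~\cite{HS14}.

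\paragraph{Motivating question: when can conversion be avoided?}
Bkakria, Mbodj, Omar, and Yaich~\cite{BMOY26} showed that an ordered prefix scan on $n=2^m$ bit-reversed slots needs exactly $m$ rotations, with no conversion to natural order. Their model does not charge for masks. Their end-to-end speedup, however, comes mainly from levels: at $m=7$, converting the layout consumes six more levels and forces a bootstrap. They propose extending the method to other layouts. This raises two questions. How many levels does conversion really require under a rotation budget? And can a scan always avoid that cost by working in place?

\paragraph{The key idea: charge slot dependence to unused depth.}
A circuit of depth $\ell$ has degree at most $2^\ell$. A term that attains this degree has passed through no mask, so its coefficient is the same in all slots. Every coefficient that distinguishes one slot from another must therefore be paid for by unused depth. We turn this observation into a bound on the number of layouts that circuits of a given cost can serve. Routing through random offsets then attains the same exponents.

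\paragraph{Main theorem for layout conversion.}
Let $\Rc(\pi,d)$ be the least number of rotations in a depth-$d$ arithmetic circuit that applies the slot permutation $\pi$. Circuits may depend on $\pi$, may use any number of slotwise gates, and must be correct as polynomial identities. For large $n$ and $2\leq d\leq m$, we prove
\begin{equation}\label{eq:main-conv}
\boxed{\ \frac{d}{200}\cdot n^{1/(2d)}\ \leq\ \max_\pi\Rc(\pi,d)\ \leq\ O\bigl(d\log d\cdot n^{1/(2d)}\bigr).\ }
\end{equation}
The lower bound holds for all but a $2^{-n}$ fraction of permutations. The two sides differ by a constant factor for fixed $d$, and by $O(\log\log n)$ throughout the range.

\paragraph{Main theorem for ordered scans.}
Let $\Rs(L,d)$ be the least number of rotations in a circuit of depth $m+d$ that computes all prefixes of $n$ noncommuting variables in layout $L$. Depth $m$ is forced by degree, so $d$ counts extra levels. For fixed $d\geq1$ and large $n$,
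\begin{equation}\label{eq:main-scan}
\boxed{\ \frac{d}{200}\cdot n^{1/(2d+1)}\ \leq\ \max_L\Rs(L,d)\ \leq\ O_d\bigl(m^3\cdot n^{1/(2d+1)}\bigr).\ }
\end{equation}
The lower bound holds for all $1\leq d\leq m$ and all but a $2^{-n}$ fraction of layouts. For such generic scans, a budget of $m^C$ rotations, with $C>2$ fixed, costs $\Theta(m/\log m)$ extra levels in the worst layout. Up to a constant factor, this is the cost of converting the layout and converting it back.

\paragraph{Carry escapes the lower bound.}
The application in~\cite{BMOY26} is the recurrence $c_{i+1}=\gamma_i+p_i\cdot c_i$ over a commutative ring. Its transitions do not commute, but the factors $p_i$ do. We use this to evaluate it in every layout with depth $m+8$ and $O(m^3)$ gates. At that depth a generic scan needs $\Omega(n^{1/17})$ rotations in almost every layout.

\paragraph{Contributions.}
In the model just described, we give:
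\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Lower bounds with cancellation}, for almost all permutations and layouts (Theorems~\ref{thm:conv-lower} and~\ref{thm:scan-lower}). The permutation bound also tolerates error $1/2$ on the complex unit polydisc.
\item \textbf{Conversion in about half the levels} of a collapsed Bene\v{s} network with the same rotation exponent (Theorem~\ref{thm:conv-upper}).
\item \textbf{An ordered scan with the optimal rotation exponent} for every fixed positive number of extra levels (Theorem~\ref{thm:scan-upper}).
\item \textbf{A carry circuit for every layout}, with eight extra levels and $O(m^3)$ gates (Theorem~\ref{thm:carry}).
\end{enumerate}

\paragraph{Comparison with the closest lines of work.}
For odd $d$, collapsing a Bene\v{s} network to $d$ levels~\cite{HS14} and applying baby-step/giant-step evaluation~\cite{HS18} to each level gives $O(d\cdot n^{1/(d+1)})$ rotations. This is the best earlier worst-case exponent we know. The lower bound $R\geq m$ of~\cite{BMOY26} counts reachable displacements. That argument cannot give more, since $m$ rotations and additions already connect all pairs of slots at level zero. Our lower bounds instead adapt the dimension method of Shoup and Smolensky~\cite{SS96}.

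\paragraph{Scope and limitations.}
The lower bounds are counting arguments and exhibit no explicit hard layout. They do not cover conjugation, bootstrapping, or circuits that are correct only on a discrete set of inputs. The scan lower bound is black-box and need not hold for a particular monoid. The upper bound in~\eqref{eq:main-scan} optimizes rotations only and uses $O_d(n)$ slotwise gates. Our offsets depend on the layout; synthesizing them from the $m$ power-of-two keys multiplies the calls by at most $m$. The constants are large, and we make no claim about performance at deployed parameters.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the exponents, and Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:conv}--\ref{sec:carry} give the constructions for conversion, scans, and carry.

\section{Technical Overview}\label{sec:overview}

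\subsection{Why the exponents are $1/(2d)$ and $1/(2d+1)$}
At each mask, a value can be read from any of $f$ rotated vectors and sent into any of $f$ further rotations. With $d$ masks it has $f^{2d}$ possible routes, which suggests $f\approx n^{1/(2d)}$.

In a product, a value gains one more choice. After its last mask it can be offered on $f$ rotated vectors, and the mask of the factor that it multiplies can select among them. This suggests $f\approx n^{1/(2d+1)}$.

\subsection{Why cancellation does not help}
A general circuit can add many values together and separate them later, so values need not follow routes. We therefore regard the output coefficients as polynomials in the circuit's own constants. Circuits for different layouts make certain such polynomials linearly independent. An entropy inequality shows that each of their monomials contains at most $dn$ slot-dependent constants, even when the depth is $m+d$. It remains to count these monomials.

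\subsection{Routing worst-case permutations}
Fixed offsets may send many values through one slot. With random offsets, two values with different sources and different destinations rarely meet, whatever the permutation. Two rounds of routing deliver all but a small fraction of the values. The remaining values leave most slots empty, and we use that space for copies. As in~\cite{BMOY26}, any copy will do, so later rounds need fewer rotations.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Leveled packed circuits}
Fix a field $\F$. Slots are indexed by $\Z_n$, where $n=2^m$, and hold elements of an associative unital $\F$-algebra. Logarithms are binary.

\begin{definition}[Leveled packed circuit]
A leveled packed circuit is an acyclic circuit on length-$n$ vectors with the following gates:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item inputs and public vectors in $\F^n$, which have level $0$;
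\item linear combinations with coefficients in $\F$, whose level is the maximum level of the operands;
\item slotwise products $U\cdot V$, whose level is one more than that maximum;
\item rotations $\rho_\delta(V)[z]=V[z-\delta]$, which preserve the level.
\end{enumerate}
The depth is the level of the output, and $R$ is the number of rotation gates.
\end{definition}

A \emph{mask} is a product with a public vector. Scalar multiplications are free, which only strengthens the lower bounds. Our constructions need only additions and $0/1$ public vectors.

\subsection{Conversions and ordered scans}
A circuit \emph{applies} a permutation $\pi$ of $\Z_n$ if its output at slot $\pi(z)$ equals $X[z]$ as a polynomial in commuting input variables.

A \emph{layout} is a bijection $L:\{0,\ldots,n-1\}\to\Z_n$. An \emph{ordered scan} in layout $L$ takes $X[L(i)]=x_i$ and outputs $x_0x_1\cdots x_i$ at slot $L(i)$, as an identity in the free algebra $\F\langle x_0,\ldots,x_{n-1}\rangle$. This includes the monoid circuits of~\cite{BMOY26}, with each public selection written as $U+\mu\cdot(V-U)$ and charged one level. An exclusive scan yields an inclusive one with one more level and no rotation.

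We use two facts from~\cite{BMOY26}. First, an input can affect an output only if their displacement is one of the at most $2^R$ subset sums of the rotation offsets. This holds here because all other gates are slotwise. Second, in the bit-reversed layout $\rev_m$, an aligned logical interval of length $2^{m-u}$ occupies a coset of $2^u\Z_n$. For $u\geq1$, rotation by $2^{u-1}$ exchanges the cosets of sibling intervals.

\section{Lower Bounds}\label{sec:lower}

\subsection{Tight and slack coefficients}
Consider a circuit with one input $X$, depth at most $D\leq2m$, and no unused gates. Evaluate it over noncommuting variables; this does not change its linear part. Number the rotations $1,\ldots,R$ in topological order, with levels $\ell_1,\ldots,\ell_R$. Give the input index $0$ and the output index $R+1$, and set $\ell_0=0$ and $\ell_{R+1}=D$. The \emph{skeleton} consists of $R$, the offsets, and these levels.

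Let $Y_0=X$, and let $Y_a$ be the output of rotation $a$ with its constant term removed. Replace that output by the symbol $Y_a$ plus the constant term, and evaluate all slotwise gates formally. Each gate then has, at each slot, a \emph{local polynomial} in noncommuting symbols $Y_0,\ldots,Y_R$. The \emph{weight} of a word $Y_{a_1}\cdots Y_{a_k}$ is $\sum_t2^{\ell_{a_t}}$.

\begin{lemma}[Slot dependence needs unused depth]\label{lem:weight}
In the local polynomials of a gate of level at most $\ell$, every word of weight greater than $2^\ell$ has coefficient zero. Every word of weight $2^\ell$ has the same coefficient at all slots.
\end{lemma}

\begin{proof}
The claim holds for the input, public vectors, and rotation outputs. Linear combinations preserve it. The operands of a product have level at most $\ell-1$, so by induction their words have weight at most $2^{\ell-1}$. A concatenation therefore has weight at most $2^\ell$. Equality requires both parts to have weight $2^{\ell-1}$, and then both coefficients are independent of the slot.\qed
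\end{proof}

A \emph{type} is a tuple $(b;a_1,\ldots,a_k)$ with $k\geq1$, $0\leq a_t<b\leq R+1$, and $\sum_t2^{\ell_{a_t}}\leq2^{\ell_b}$. It is \emph{tight} if equality holds and \emph{slack} otherwise. The type names the coefficient of $Y_{a_1}\cdots Y_{a_k}$ in the operand of rotation $b$, or in the output if $b=R+1$. Introduce one commuting \emph{parameter} for each tight type, and one per slot for each slack type. By Lemma~\ref{lem:weight}, every circuit with the given skeleton assigns values to these parameters.

Now substitute the local polynomials into one another, starting from an output slot. Each nonconstant term corresponds to an ordered \emph{expansion tree}. Its root has label $R+1$, its leaves have label $0$, and each internal node forms a type with its children. The offsets determine the slot of every node. The \emph{monomial} of the tree is the product of the parameters at its internal nodes.

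The coefficient of an input word of length $w$ in a given output slot is the sum of the monomials of the trees whose $w$ leaves spell that word. It is thus a polynomial in the parameters that depends only on the skeleton, the word, and the slot.

\begin{lemma}[Few slack nodes]\label{lem:slack}
A subtree with $w$ leaves and root label $b$ has at most $w\cdot(\ell_b-\log w)$ slack nodes.
\end{lemma}

\begin{proof}
The claim holds for a leaf. Let the root have children $a_1,\ldots,a_k$, with $w_1,\ldots,w_k$ leaves below them, and put $h_t=\ell_b-\ell_{a_t}$. If the root is slack, decrease $h_t$ by one for one child of minimum level. In that case $2^{\ell_b}-\sum_t2^{\ell_{a_t}}$ is a positive multiple of $\min_t2^{\ell_{a_t}}$. Hence in both cases $\sum_t2^{-h_t}\leq1$.

Gibbs' inequality gives $\sum_tw_th_t\geq\sum_tw_t\log(w/w_t)$. By induction, the number of slack nodes is at most
\[
\sum_tw_t\cdot(\ell_b-h_t-\log w_t)\ \leq\ w\cdot(\ell_b-\log w).
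\]
A slack root is accounted for on the left because decreasing $h_t$ adds $w_t\geq1$.\qed
\end{proof}

\subsection{Counting monomials}
The monomial of a forest is the product of the monomials of its trees.

\begin{lemma}[Monomial count]\label{lem:count}
Let $n$ be large, $d\geq1$, and $2d\leq r\leq m\cdot n^{1/3}$. Fix $D\leq 2m$ and $c\in\{1,n\}$. For a skeleton $\mathcal S$, let $M(\mathcal S)$ count the distinct monomials of forests with $c$ trees, $n$ leaves, and at most $dn$ slack nodes. Then
\[
\sum_{\mathcal S:\ R+1\leq r}M(\mathcal S)\ \leq\ (2r)^{n-c}\cdot(\mathrm e^3r/d)^{2dn}.
\]
\end{lemma}

\begin{proof}
Fix $\mathcal S$. Only types with $k\leq n$ occur. Give each parameter of type $(b;a_1,\ldots,a_k)$ the real value
\[
\omega=\xi\cdot(2r)^{-(k-1)}\cdot\mathrm e^{-(b-a_1)d/r},
\qquad
\xi=\begin{cases}(d/r)^2&\text{if the type is slack,}\\1&\text{if it is tight.}\end{cases}
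\]
In a forest under consideration, the numbers $k-1$ sum to $n-c$. Linking each internal node to its first child splits the forest into $n$ chains. Along each chain, the differences $b-a_1$ sum to at most $r$. The monomial of the forest therefore has value at least
\begin{equation}\label{eq:min-value}
(2r)^{-(n-c)}\cdot(d/r)^{2dn}\cdot\mathrm e^{-dn}.
\end{equation}

The sum of the values of all monomials is $\prod(1-\omega)^{-1}$, taken over all parameters. There are at most $r^2$ tight types with $k=1$. Each has $\omega\leq\mathrm e^{-1/r}$ and contributes a factor at most $2r$. Every other parameter has $\omega\leq1/4$ and contributes at most $\mathrm e^{2\omega}$. Summing over $b$, then $a_1$, then the other entries gives
\[
\sum_{\text{types}}\frac{\omega}{\xi}\ \leq\ r\cdot\frac rd\cdot\sum_{k\geq1}2^{-(k-1)}=\frac{2r^2}{d}.
\]
The slack parameters thus have total value at most $n\cdot(d/r)^2\cdot2r^2/d=2dn$, and the tight ones at most $2r^2$. Consequently,
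\[
\prod(1-\omega)^{-1}\leq(2r)^{r^2}\cdot\mathrm e^{4dn+4r^2}=\mathrm e^{4dn+o(n)}.
\]
Dividing by~\eqref{eq:min-value} bounds $M(\mathcal S)$. There are at most $r\cdot(n\cdot(2m+1))^r=\mathrm e^{o(n)}$ skeletons, and $5dn+o(n)\leq6dn$ for large $n$, uniformly in $d$ and $r$.\qed
\end{proof}

\subsection{Layout conversion}

\begin{theorem}[Conversion lower bound]\label{thm:conv-lower}
Let $n$ be large and $2\leq d\leq m$. Over any field, all but a $2^{-n}$ fraction of permutations $\pi$ satisfy
\[
\Rc(\pi,d)\geq\frac d{200}\cdot n^{1/(2d)}.
\]
Over $\mathbb C$, the same bound holds for circuits that err by at most $1/2$ in each slot on every input $X\in\mathbb C^n$ with $\|X\|_\infty\leq1$.
\end{theorem}

\begin{proof}
Put $N=n^{1/(2d)}$. We count the permutations having a circuit with $R<dN/200$, and compare with $2^{-n}\cdot n!\geq(n/(2\mathrm e))^n$.

If $N\leq100$, then $R<m/2$. Each of at most $n^m$ offset lists permits at most $\sqrt n$ displacements. This leaves at most $n^{m+n/2}$ permutations, which suffices.

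Otherwise put $r=dN/50$. Then $2d\leq r\leq m\cdot n^{1/3}$ and $R+1\leq r$. Fix a skeleton $\mathcal S$ with $D=d$, and let $\Pi$ be the set of permutations having a circuit with this skeleton. Choose parameter values $\theta_\pi$ from such a circuit for each $\pi\in\Pi$. Let $A$ be the matrix of the linear part of the output, with entries viewed as polynomials in the parameters. Define
\[
Q_\sigma=\prod_{z\in\Z_n}A[\sigma(z),z]\qquad(\sigma\in\Pi).
\]
Each factor comes from trees with one leaf, which have at most $d$ slack nodes by Lemma~\ref{lem:slack}. So the $Q_\sigma$ span a space of dimension at most $M(\mathcal S)$, with $c=n$. For exact circuits, $Q_\sigma(\theta_\pi)$ is $1$ if $\sigma=\pi$ and $0$ otherwise. Hence $|\Pi|\leq M(\mathcal S)$.

For an approximate circuit computing the polynomial map $F$, we have
\[
A(\theta_\pi)X=\int_0^1F(\mathrm e^{2\pi\mathrm i\varphi}X)\cdot\mathrm e^{-2\pi\mathrm i\varphi}\,\mathrm d\varphi.
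\]
Thus the linear part also errs by at most $1/2$ on the polydisc. Each of its rows is then within $\ell_1$-distance $1/2$ of the correct unit vector. In that row, the other entries have total modulus at most half the modulus of the main entry. It follows that
\[
\sum_\sigma|Q_\sigma(\theta_\pi)|^2\leq\prod_{z'}\sum_z|A(\theta_\pi)[z',z]|^2\leq(5/4)^n\cdot|Q_\pi(\theta_\pi)|^2.
\]
The matrix $G[\pi,\sigma]=Q_\sigma(\theta_\pi)/Q_\pi(\theta_\pi)$ has trace $|\Pi|$, rank at most $M(\mathcal S)$, and squared Frobenius norm at most $(5/4)^n|\Pi|$. The inequality $|\operatorname{tr}G|^2\leq\operatorname{rank}(G)\cdot\|G\|_F^2$ gives $|\Pi|\leq(5/4)^nM(\mathcal S)$.

In both cases, sum over skeletons using Lemma~\ref{lem:count}. Since $(\mathrm e^3/50)^2<1/6$, the total is at most $(\frac54\cdot6^{-d}\cdot n)^n<(n/(2\mathrm e))^n$.\qed
\end{proof}

\subsection{Ordered scans}

\begin{theorem}[Scan lower bound]\label{thm:scan-lower}
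Let $n$ be large and $1\leq d\leq m$. Over any field, all but a $2^{-n}$ fraction of layouts $L$ satisfy
\[
\Rs(L,d)\geq\frac d{200}\cdot n^{1/(2d+1)}.
\]
\end{theorem}

\begin{proof}
Put $N=n^{1/(2d+1)}$. If $N\leq100$, the claim follows from $R\geq m$. Otherwise put $r=dN/50$, and fix a skeleton $\mathcal S$ with $D=m+d$ and $R<dN/200$.

Let $Q_L$ be the coefficient of the word $X[L(0)]\cdots X[L(n-1)]$ at output slot $L(n-1)$. Its monomials come from trees with $n$ leaves. By Lemma~\ref{lem:slack}, these have at most $n\cdot(m+d-\log n)=dn$ slack nodes.

In a scan for layout $L'$, the only output word of length $n$ lists the slots in the order $L'$. At the parameters of that scan, $Q_L$ is therefore $1$ if $L=L'$ and $0$ otherwise. So at most $M(\mathcal S)$ layouts, with $c=1$, have a scan with this skeleton. By Lemma~\ref{lem:count}, the total over all skeletons is at most
\[
\Bigl(\frac{dN}{25}\cdot6^{-d}\cdot N^{2d}\Bigr)^n\leq(n/150)^n,
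\]
which is less than $2^{-n}\cdot n!$.\qed
\end{proof}

\section{Layout Conversion by Random Offsets}\label{sec:conv}

A \emph{request} is a set of $k$ packets $e$ with distinct sources $p_e\in\Z_n$ and distinct destinations $q_e\in\Z_n$. A circuit \emph{serves} it if the output holds $X[p_e]$ at each $q_e$ and zero elsewhere. We split a request into parts, called \emph{rounds}, and add their outputs. All rounds read the original input, so their depths do not accumulate.

\subsection{Random routes}
Fix positive integers $f_1,\ldots,f_T$, the \emph{fans} of $T$ hops. Choose independent uniform offsets $s_{t,j}\in\Z_n$ for $1\leq j\leq f_t$. A word $w$ picks one index $w_t$ at each hop of some range, and $S(w)=\sum_ts_{t,w_t}$. Two different words on the same range have independent uniform sums, since each contains an offset absent from the other.

A \emph{route} for $e$ is a word on all $T$ hops with $p_e+S(w)=q_e$. The expected number of routes is
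\[
\lambda=f_1\cdots f_T/n.
\]
A packet with fewer than $\lambda/2$ routes is \emph{poor} and takes no part in the round. Every other packet independently picks a uniform route. Given the offsets, it picks any particular route with probability at most $2/\lambda$. Let $z_t(e)$ be its position after $t$ hops.

A packet $e$ with route $w$ is \emph{disturbed} at hop $t$ if $z_t(e)=z_{t-1}(e')+s_{t,j}$ for some pair $(e',j)\neq(e,w_t)$.

\begin{lemma}[Collision bounds]\label{lem:collision}
Let $\lambda\geq1$ and $1\leq t<T$. Fix a packet $e$ and a set $Z\subseteq\Z_n$. Then:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $e$ is poor with probability at most $4/\lambda$;
\item $z_t(e)\in Z$ with probability at most $2|Z|/n$;
\item $z_t(e)=z_t(e')$ for some $e'\neq e$ with probability at most $4k/n$;
\item $e$ is disturbed at hop $t$ with probability at most $8f_tk/n$.
\end{enumerate}
\end{lemma}

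\begin{proof}
By pairwise independence, the number of routes has variance at most $\lambda$. Chebyshev's inequality gives~(i).

Split full words after hop $t$, as $w=(u,v)$ and $w'=(u',v')$. A given word is a route for $e$ through a given slot with probability $n^{-2}$. There are $\lambda n$ words, and multiplying by $2/\lambda$ gives~(ii).

If routes $w,w'$ of distinct packets meet after hop $t$, distinct sources force $u\neq u'$ and distinct destinations force $v\neq v'$. The meeting and the two route conditions then have joint probability $n^{-3}$. Each $e'$ thus contributes at most $(\lambda n)^2\cdot n^{-3}\cdot(2/\lambda)^2=4/n$, which proves~(iii).

For (iv), first fix $e'\neq e$ and a triple $(w,w',j)$. Let $u''$ be $u'$ with its last letter replaced by $j$. The conditions are
\begin{align}
p_e+S(u)&=p_{e'}+S(u''),\label{eq:E1}\\
p_e+S(u)+S(v)&=q_e,\label{eq:E2}\\
p_{e'}+S(u')+S(v')&=q_{e'}.\label{eq:E3}
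\end{align}
Condition~\eqref{eq:E1} requires $u\neq u''$ and then has probability $1/n$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $v\neq v'$, the joint probability is at most $n^{-3}$.
\item If $v=v'$ and $u\neq u'$, the conditions imply $S(u')-S(u'')=q_{e'}-q_e\neq0$, which has probability at most $1/n$. The words $u'$ and $u''$ differ only in the last position, so $u$ uses an offset that neither of them uses. Exposing this offset next, and $S(v)$ last, again gives at most $n^{-3}$.
\item If $w=w'$, conditions~\eqref{eq:E1} and~\eqref{eq:E2} give at most $n^{-2}$. There are $\lambda nf_t$ such triples.
\end{itemize}
The expected number of valid triples is at most $f_t(\lambda^2+\lambda)/n$. So $e'$ disturbs $e$ with probability at most $8f_t/n$.

Finally, $e$ disturbs itself only if $s_{t,j}=s_{t,w_t}$ for some $j\neq w_t$. For each pair $(w,j)$, this and the route condition have joint probability $n^{-2}$. The contribution is at most $2f_t/n$. Summing over the $k$ packets proves~(iv).\qed
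\end{proof}

\subsection{Dense rounds}
In the rest of this section, $2\leq d\leq m$, $\alpha=n^{1/(2d)}$, and $\eta=20^{-8}$.

\begin{lemma}[Dense round]\label{lem:dense}
All but an $\eta/d$ fraction of any request can be served with depth $d$ and $O(d\log d\cdot\alpha)$ rotations.
\end{lemma}

\begin{proof}
Let $f=\lceil C\alpha\rceil$ for a large constant $C$. Take $T=2d$, with $f_1=f_T=df$ and all other fans equal to $f$. Then $\lambda\geq d^2C^4$.

\emph{Loads.} Fix an even $t<T$, and put $U=df^t$ and $V=df^{T-t}$, so that $UV=\lambda n$. For a slot $z$, let $A_e$ count the words on the first $t$ hops that lead from $p_e$ to $z$. Let $B_e$ count the words on the other hops that lead from $z$ to $q_e$. Define
\[
W(z)=\frac1\lambda\sum_eA_eB_e.
\]
The family $(A_e)$ is independent of $(B_e)$, and $\mathbb E\,W(z)=k/n\leq1$. For $e\neq e'$, no word is counted by both $A_e$ and $A_{e'}$. Hence
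\[
\mathbb E[A_eA_{e'}]\leq(U/n)^2,\qquad\mathbb E[A_e^2]\leq U/n+(U/n)^2.
\]
The same bounds hold for $B$ with $V$ in place of $U$. The summands of $W(z)$ therefore have nonpositive covariances, and
\[
\operatorname{Var}W(z)\leq\frac kn\cdot\Delta_t,\qquad\Delta_t=\frac1\lambda+\frac1U+\frac1V.
\]

Call $z$ \emph{heavy} at hop $t$ if $W(z)>2$. For such $z$ we have $W(z)\leq2(W(z)-k/n)^2$. Given the offsets, the expected number of packets that choose to visit $z$ is at most $2W(z)$. So the expected number visiting a heavy slot at hop $t$ is at most $4k\Delta_t$. At a slot that is not heavy, the visits are independent events of total probability at most $4$. A visiting packet meets $c$ or more others there with probability at most $4^c/c!$.

Discard each packet that is poor, or that meets at least $c$ others after some even hop $t<T$. The expected discarded fraction is at most
\[
\frac4\lambda+\sum_t\Bigl(4\Delta_t+\frac{4^c}{c!}\Bigr)
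\leq\frac4{dC^4}+\frac{16}{dC^2}+\frac{d\cdot4^c}{c!}.
\]
This is at most $\eta/d$ for a suitable constant $C$ and $c=O(\log d)$. Fix an outcome that attains this bound.

\emph{Circuit.} After each even hop $t<T$, keep $c$ vectors, called \emph{buses}. Assign surviving packets with the same position to different buses. The input and the output are single buses. For each $i=1,\ldots,d$, do the following.
\begin{enumerate}[leftmargin=*]
\item Rotate every current bus by every offset of hop $2i-1$. Each packet $e$ now sits at slot $z_{2i-1}(e)$ of a known vector.
\item For every next bus and every offset of hop $2i$, extract the packets that use this pair with $0/1$ masks, and add them.
\item Rotate each sum by its offset, and add the results belonging to each bus.
\end{enumerate}
By induction, each new bus holds its packets at their positions and zero elsewhere. Only step~2 uses a level. The number of rotations is $2df+2(d-1)cf$.\qed
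\end{proof}

\subsection{Sparse rounds with replication}

\begin{lemma}[Sparse round]\label{lem:sparse}
Let a nonempty request have density $\varepsilon=k/n\leq\eta^2/d^2$, and put $\beta=\min\{\alpha,\varepsilon^{-1/4}\}$. All but an $\varepsilon^{1/16}$ fraction of it can be served with depth $d$ and $O(d\cdot(\alpha\beta^{-1/8}+\beta))$ rotations.
\end{lemma}

\begin{proof}
Use the preceding circuit with one bus at each stage and all $2d$ fans equal to $\lceil\alpha\beta^{-1/8}\rceil$. At each of the $d-1$ internal buses, insert a \emph{replication hop} $t$ of fan $\lceil\beta\rceil$. It replaces the bus $B$ by $\sum_j\rho_{s_{t,j}}(B)$ and uses no level. A route now includes the choice of which copy to read. If $e$ is not disturbed at this hop, slot $z_t(e)$ holds exactly its value. The next masks discard the other copies.

Since $d\geq2$ and $\varepsilon\geq1/n$,
\[
\lambda\geq\beta^{d-1-d/4}\geq\beta^{d/4}=\min\{n^{1/8},\varepsilon^{-d/16}\}\geq\varepsilon^{-1/8}.
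\]
Discard the packets that are poor or disturbed at a replication hop. Removing packets creates no new disturbance. By Lemma~\ref{lem:collision}, the expected discarded fraction is at most
\[
4\varepsilon^{1/8}+16d\cdot\varepsilon^{3/4}\leq20\varepsilon^{1/8}\leq\varepsilon^{1/16}.
\]
Fix an outcome that attains this bound. The number of rotations is the sum of the fans.\qed
\end{proof}

\subsection{Total cost}

\begin{theorem}[Conversion upper bound]\label{thm:conv-upper}
For $2\leq d\leq m$, every request can be served with depth $d$ and $O(d\log d\cdot n^{1/(2d)})$ rotations. In particular, this bounds $\Rc(\pi,d)$ for every $\pi$.
\end{theorem}

\begin{proof}
Two dense rounds reduce the density to at most $\eta^2/d^2$. Then apply sparse rounds until no packet remains. Each takes density $\varepsilon$ to at most $\varepsilon^{17/16}\leq\varepsilon/20$.

While $\varepsilon^{-1/4}\leq\alpha$, a round costs $O(d\cdot(\alpha\varepsilon^{1/32}+\varepsilon^{-1/4}))$. The first terms decrease geometrically. The second terms increase geometrically and are at most $\alpha$. These rounds therefore cost $O(d\alpha)$ in total.

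Afterwards $\varepsilon<n^{-2/d}$, so $O(\log d)$ further rounds bring the density below $1/n$. Each of them costs $O(d\alpha)$.\qed
\end{proof}

\section{Ordered Scans in Arbitrary Layouts}\label{sec:scan}

In the first three subsections, $d\geq1$ is fixed, $n$ is large, and $N=n^{1/(2d+1)}$.

\subsection{One more hop without a mask}
An \emph{open round} has $2d+1$ hops. It runs the circuit of Lemma~\ref{lem:dense} with one bus per stage, and then rotates the last bus by every offset of hop $2d+1$. Each packet arrives at its destination in a known one of these \emph{final vectors}. Their other slots may hold unrelated values. The \emph{work slot} of a packet is $z_{2d-1}(e)$, where its last mask is applied.

\begin{lemma}[Open routing]\label{lem:open}
Let a request of $k$ packets and a set $Z\subseteq\Z_n$ satisfy $k+|Z|\leq n/(64d)$. The packets can be delivered in at most $m$ open rounds, each with $O_d(N)$ rotations, so that all work slots are distinct and lie outside $Z$.
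\end{lemma}

\begin{proof}
Take all fans equal to $\lceil(16n)^{1/(2d+1)}\rceil$, so that $\lambda\geq16$. Discard a packet if it is poor, meets another packet after one of the first $2d$ hops, or has its work slot in $Z$. By Lemma~\ref{lem:collision}, this happens with probability at most $1/4+1/8+1/32<1/2$. Some outcome therefore delivers more than half of the packets. Add their work slots to $Z$ and repeat with the rest. The sum $k+|Z|$ is unchanged.\qed
\end{proof}

\subsection{Multiplying at the work slots}

\begin{lemma}[Interval product]\label{lem:product}
In any layout, the ordered product of a logical interval of length $2^j$ can be placed in all slots at level at most $j+d$, using $O_d(m^2N)$ rotations.
\end{lemma}

\begin{proof}
First assume $2^j\leq n/(64d)$, and number the interval from $0$. The \emph{rank} $\nu(i)$ is the $2$-adic valuation of $i$ for $i>0$, and $\nu(0)=j$. Put $B_i=x_ix_{i+1}\cdots x_{i+2^{\nu(i)}-1}$. Then
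\begin{equation}\label{eq:binomial}
B_i=x_i\cdot B_{i+1}\cdot B_{i+2}\cdot B_{i+4}\cdots B_{i+2^{\nu(i)-1}},
\end{equation}
where there are $\nu(i)$ factors after $x_i$. The \emph{parent} of $i>0$ is $i-2^{\nu(i)}$. It has larger rank, and indices of equal rank have different parents.

\emph{Planning.} Give index $0$ the work slot $L(0)$. Treat the other ranks in decreasing order. Route each $i$ of the current rank from $L(i)$ to the work slot of its parent by Lemma~\ref{lem:open}, taking $Z$ to be the set of work slots already assigned. All work slots remain distinct, so each rank forms a valid request.

\emph{Evaluation.} Treat the ranks in increasing order. We arrange that each packet $i$ of rank $s$ delivers $B_i$, and that the final vectors of this rank have level at most $d+s$.

Just before its last mask, packet $i$ holds $x_i$ at its work slot in a vector $V$ of level at most $d-1$. For each $t<s$, the child $i+2^t$ has delivered $B_{i+2^t}$ to that slot in a vector $V_t$ of level at most $d+t$. Let $\mu_i$ be the indicator of the slot. In ordinary routing, the packet would contribute $\mu_i\cdot V$ to hop $2d$. Replace this contribution by
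\[
\bigl(\cdots((\mu_i\cdot V)\cdot V_0)\cdot V_1\cdots\bigr)\cdot V_{s-1}.
\]
By~\eqref{eq:binomial}, this vector holds $B_i$ at the work slot and zero elsewhere. Its level is at most $d+s$, and the last two hops use no level. This completes the induction.

For $i=0$, the same expression with $V=X$ isolates $B_0$ at level at most $d+j$. Summing all slots, with $m$ rotations, copies it everywhere. There are at most $m$ routed ranks with at most $m$ rounds each.

A longer interval splits into $O(d)$ equal pieces that satisfy the size bound. Multiply their replicated products in a balanced tree.\qed
\end{proof}

\subsection{All prefixes at the same depth}

\begin{theorem}[Scan upper bound]\label{thm:scan-upper}
For fixed $d\geq1$, every layout $L$ satisfies $\Rs(L,d)=O_d(m^3\cdot n^{1/(2d+1)})$.
\end{theorem}

\begin{proof}
For a logical interval $I$, let $P_I$ hold the product from the start of $I$ through $i$ at slot $L(i)$ for each $i\in I$, and zero elsewhere.

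\emph{Prefixes with one spare level.} Let $|I|=2^j\leq n/2$. We compute $P_I$ at level at most $j+d+1$ with $O_d(m^2N)$ rotations. Split $I$ into $2^h$ equal pieces, where $h=\min\{j,d+2\}$.

Each piece $J$ admits $P_J$ at level at most $j+d$. For a singleton, one mask suffices. Otherwise $h=d+2$. Move $J$ in order to slots $0,\ldots,|J|-1$, using Theorem~\ref{thm:conv-upper} with $d+1$ levels, and add $1$ in all other slots. Apply $V\leftarrow\rho_{2^t}(V)\cdot V$ for $t=0,\ldots,j-h-1$. This computes the prefixes, because $|J|\leq n/2$ ensures that all wrapped factors equal $1$. Move them back with $d+1$ more levels. The resulting level is at most $j-h+2d+2=j+d$, and the cost is $O_d(N)$ rotations.

Let $C_J$ be the product of the pieces before $J$, replicated in all slots. Lemma~\ref{lem:product} and a balanced tree give $C_J$ at level at most $(j-h+d)+h$. Now take $P_I=\sum_JC_J\cdot P_J$.

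\emph{Removing the spare level.} We use the unbalanced recursion of Ladner and Fischer~\cite{LF80}. Partition $\{0,\ldots,n-2\}$ into consecutive intervals $I_1,\ldots,I_m$ with $|I_t|=2^{m-t}$. Let $A_t$ be the replicated product of $I_t$. Let $H_{m+1}$ be the input masked to slot $L(n-1)$, and set
\[
H_t=P_{I_t}+A_t\cdot H_{t+1}\qquad(t=m,\ldots,1).
\]
Then $H_t$ holds the prefixes of the interval that starts with $I_t$ and ends at $n-1$. The vector $H_{m+1}$ has level $1\leq d$, and $A_t$ has level at most $m-t+d$. By induction, $H_t$ has level at most $m-t+d+1$. Thus $H_1$ is the required scan at depth at most $m+d$. Each of the $m$ intervals costs $O_d(m^2N)$ rotations.\qed
\end{proof}

\subsection{Levels under a rotation budget}
The bit-reversed layout is among the exceptions to Theorem~\ref{thm:scan-lower}.

\begin{proposition}\label{prop:bitrev}
The bit-reversed layout has an ordered scan of depth $m+1$ with $O(m^2)$ gates.
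\end{proposition}

\begin{proof}
Put $s_t=2^{m-t-1}$, $A_0=X$, and $A_{t+1}=A_t\cdot\rho_{-s_t}(A_t)$. Then $A_t$ has level $t$ and holds the product of each aligned interval of length $2^t$ at the slot of its first element. Mask these products for the lower siblings, rotate by $s_t$, and sum over the subgroup $2^{m-t}\Z_n$ using $t$ rotations. Every slot of an upper sibling now holds the product of its lower sibling. Add $1$ in all other slots to obtain $F_t$, of level $t+1$. The scan is $F_{m-1}\cdot(\cdots(F_1\cdot(F_0\cdot X)))$.\qed
\end{proof}

\begin{corollary}\label{cor:budget}
Consider the least $d$ for which every permutation, or every ordered scan, meets a given rotation budget. In both cases:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item for the budget $m^C$ with $C>2$ fixed, $d=\Theta(m/\log m)$;
\item for the budget $Cm$ with $C$ a sufficiently large constant, $d=\Theta(m)$.
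\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bounds we may assume $2\leq d\leq m$. By Theorems~\ref{thm:conv-lower} and~\ref{thm:scan-lower}, the budget is at least $d\cdot2^{m/(3d)}/200$, which gives both claims.

For the upper bound in (i), Theorem~\ref{thm:conv-upper} converts any layout with $\lceil m/\log m\rceil$ levels and $O(m^{3/2})$ rotations. For a scan, convert to bit-reversed order, apply Proposition~\ref{prop:bitrev}, and convert back. For (ii), convert with $m$ layers or more of a Bene\v{s} network, namely $2m-1$ levels and $O(m)$ rotations~\cite{GHS12}. Then use the scan of~\cite{BMOY26}, which takes $m$ rotations and $2m$ levels when masks are charged.\qed
\end{proof}

\section{Radix Carry in Arbitrary Layouts}\label{sec:carry}

Carry and borrow satisfy $c_0=0$ and $c_{i+1}=\gamma_i+p_i\cdot c_i$, where $\gamma_i$ and $p_i$ are the generate and propagate indicators of digit $i$. We take these as two input vectors in layout $L$, over a commutative algebra. The required output at slot $L(i)$ is
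\begin{equation}\label{eq:carry}
c_i=\sum_{j<i}\gamma_j\cdot\prod_{j<l<i}p_l.
\end{equation}

\subsection{Sorting only as far as needed}
A \emph{$u$-block} is an aligned logical interval of length $2^{m-u}$. Its \emph{home} is the coset of $2^u\Z_n$ that it would occupy in bit-reversed order. A commutative product over a block only requires its elements to reach the home, in any order. Long blocks need many levels for the product but few for the move.

\begin{lemma}[Sibling sums and products]\label{lem:sibling}
Let $1\leq u\leq m$, and let $V$ be a vector in any layout $L$. With $O(m^2)$ gates, one can place at every $L(i)$ the sum of $V$ over the sibling of the $u$-block of $i$, using $2\lceil u/8\rceil$ additional levels. The product needs $m-u+1$ further levels. At no extra depth, the results in any public set of slots can be replaced by $0$ or $1$.
\end{lemma}

\begin{proof}
We keep the items in two vectors, so each slot has two cells. Suppose that each item occupies its own cell in the home of its $v$-block. This holds initially with $v=0$. We show how to pass to any $v'\leq\min\{v+8,u\}$ in one level, filling two new vectors.

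Treat the two old vectors in turn, and choose $\delta$ uniformly in $2^v\Z_n$. An unplaced item shifted by $\delta$ lands uniformly in its old home. Its new home is at least a $2^{-8}$ fraction of the old one. At least half of the slots of the new home have a free cell, since the home has as many slots as its block has items. Items of one old vector land in distinct slots. Some $\delta$ therefore places at least a $2^{-9}$ fraction of that vector's unplaced items. After $O(m)$ offsets all items are placed. Each offset uses one rotation and two masks, all applied in parallel to the old vectors.

After $\lceil u/8\rceil$ such steps, every $u$-block is in its home, and empty cells hold zero. For sums, add the two vectors and apply $W\leftarrow W+\rho_{2^t}(W)$ for $t=u,\ldots,m-1$. For products, put $1$ in the empty cells and use multiplication throughout, at a cost of $m-u+1$ levels. Each home now holds its aggregate in every slot, and rotation by $2^{u-1}$ exchanges siblings.

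Use the result as both vectors and run the moves backwards. Each backward step masks the placed cells and undoes their offsets, in one level. The last masks can omit any public set of slots, and a public vector can be added there.\qed
\end{proof}

\subsection{The carry circuit}

\begin{theorem}[Carry in every layout]\label{thm:carry}
Over a commutative algebra, the values~\eqref{eq:carry} can be computed in any layout with depth at most $m+8$ and $O(m^3)$ gates.
\end{theorem}

\begin{proof}
Let $F_u^-$ hold at $L(i)$ the product of $p$ over the sibling of the $u$-block of $i$ if that sibling precedes $i$, and $1$ otherwise. Define $F_u^+$ likewise for siblings that follow $i$. By Lemma~\ref{lem:sibling}, both have level at most
\[
m-u+1+2\lceil u/8\rceil\leq m-3u/4+3.
\]
Put $E_u^\pm=\prod_{v>u}F_v^\pm$. At $L(i)$, the vector $E_u^-$ holds the product of $p_l$ over the indices $l<i$ in the $u$-block of $i$. The vector $E_u^+$ holds the product over the indices $l>i$ in that block.

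By Kraft's inequality, commuting factors of levels $\ell_v$ can be multiplied at level $\lceil\log\sum_v2^{\ell_v}\rceil$. Since $\sum_{t\geq1}2^{-3t/4}<2$, both $E_u^\pm$ have level at most $m-3u/4+5$.

Apply the sibling sum of Lemma~\ref{lem:sibling} to $\gamma\cdot E_u^+$, and put zero wherever the sibling follows $i$. The result $G_u$ has level at most $m-u/2+8$. Every pair $j<i$ lies in sibling $u$-blocks for exactly one $u$. Hence~\eqref{eq:carry} is the value at $L(i)$ of
\[
\sum_{u=1}^mG_u\cdot E_u^-.
\]
Each term has integer level at most $m-u/2+9$, and thus at most $m+8$. The $3m$ uses of Lemma~\ref{lem:sibling} dominate the gate count.\qed
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Prefix circuits and encrypted carry}
The classical theory of prefix circuits counts scalar gates and places no restriction on wiring~\cite{LF80}. The packed scan problem, the coset description of bit reversal, and the exchange of replicated sibling aggregates come from~\cite{BMOY26}. That work builds on the radix carry procedure of Cha, Park, and Lee~\cite{CPL26}. Equation~\eqref{eq:carry} is the usual carry-lookahead expansion. Our contribution to carry is its evaluation in an arbitrary layout with a constant number of extra levels.

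\subsection{Packed homomorphic routing}
Gentry, Halevi, and Smart brought Bene\v{s} networks to packed encryption~\cite{GHS12}, and Halevi and Shoup optimized them under depth bounds~\cite{HS14}. The rotations on the two sides of each of our masks follow the baby-step/giant-step pattern of~\cite{HS18}. Vos, Vos, and Erkin resolve routing conflicts by graph coloring~\cite{VVE22}. Ma et al.\ give decompositions for structured permutations and a multi-group network for general ones~\cite{Ma24}. We know of no worst-case guarantee with exponent $1/(2d)$ for these methods. Techniques that alter rescaling or key switching, such as~\cite{Yan25}, lie outside our model.

\subsection{Switching networks and algebraic lower bounds}
Pippenger and Yao showed that rearrangeable networks of fixed depth $d$ need $n^{1+1/d}$ edges, up to logarithmic factors, and gave a probabilistic construction~\cite{PY82}. This is the scalar analogue of~\eqref{eq:main-conv}. Their networks have unrestricted wiring and perform no arithmetic. Our choice among routes is randomized rounding in the sense of~\cite{RT87}.

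Bounding the span of products of matrix entries by a monomial count is due to Shoup and Smolensky~\cite{SS96}, and was developed further by Raz~\cite{Raz10} and by Kumar and Volk~\cite{KV19}. In our setting the number of slotwise gates is unbounded, level-free paths may be long, and a scan has depth at least $\log n$. Lemmas~\ref{lem:weight}--\ref{lem:count} make the count depend only on the rotations and the extra levels.

\section{Conclusion}

In the leveled packed model, the worst-case rotation exponent is $1/(2d)$ for conversion with a fixed number $d\geq2$ of levels. It is $1/(2d+1)$ for black-box ordered scans with a fixed number $d\geq1$ of extra levels. The saving obtained by scanning bit-reversed data in place thus cannot extend to most layouts at polylogarithmic rotation cost. For carry it does extend to every layout, because the propagate factors commute.

Three questions remain open. The first is whether the factor $\log d$ in~\eqref{eq:main-conv} can be removed. The second is to find an explicit hard layout. The third is whether products of $2\times2$ matrices behave like generic ordered products or like carry.

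\end{document}
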